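# Switching to Forecast: Bayesian Regret with Polylogarithmic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $k$ agents forecasts an arbitrary sequence of $T$ outcomes under logarithmic loss, using the advice of $m$ experts. Each outcome is forecast and observed by one agent only. Sharing every outcome gives regret $\ln m$, while isolated Bayesian agents guarantee only $k\ln m$. We give a protocol with expected regret at most $\ln m+\varepsilon$ that sends $mk$ short messages, times a polynomial in $\ln(mT)$ and $1/\varepsilon$. It needs no statistical assumption and no bound on the log-likelihoods. For $k\ge 32(\ln m+1)$, a lower bound of order $\min\{mk,T\}/\ln m$ shows that this is optimal up to polylogarithmic factors. The agents pool log-likelihoods at times set by the informativeness of their data, and they switch between a belief-based forecast and a non-Bayesian one. Leaving the Bayesian regime is necessary: protocols that only mix the advice need $\Omega(\sqrt{kT})$ messages to keep the regret below $k/16$, even with two experts.

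## I. Introduction

Sequential forecasting under logarithmic loss underlies data compression, online density estimation and Bayesian model averaging [1], [2]. Its basic guarantee is that Bayes' rule loses at most $\ln m$ to the best of $m$ models, on every sequence and at every horizon. This guarantee assumes that one forecaster sees all the data. When observations arrive at different sensors or servers, running Bayes' rule directly takes a message in every round.

Kanade, Liu and Radunović [3] asked how regret trades off against communication on worst-case inputs. For bounded linear losses and $T\ge 2k^{2.3}$, they obtained regret $O(\log m\,\sqrt{k^{5(1+a)/6}T})$ with $O(T/k^{a})$ messages, for $0<a<1/5$. They identified communication that is polynomially smaller than $T$ as a difficult problem. Later work [4], [5] treats bounded losses that are split among servers in every round. Liu, Radunović and Vojnović [6] track sums, and through them a Bayesian regression posterior, with about $\sqrt{kT}$ messages, but need the input to be random. For logarithmic loss on arbitrary sequences, we know of no protocol that attains regret $O(\ln m)$ with $o(T)$ messages.

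This note answers the question of [3] for logarithmic loss at the centralized level of regret. We take one idea from the switching method of Shahrampour, Rahimian and Jadbabaie [7], developed for identifying a state from i.i.d. signals (see also [8]). They measure how informative a signal is by how far it moves a Bayesian belief. This measure decides when agents talk and when they leave the Bayesian regime. Since log-likelihoods add, postponed exchanges discard no evidence. We also let informativeness decide when agents talk, but change the trigger. Their agents talk after a weak signal, whereas ours talk when accumulated informativeness reaches a random checkpoint.

We make three contributions. First, we attain regret $\ln m+\varepsilon$ with $\tilde O(mk)$ messages. Second, we show that the product $mk$ is necessary. Third, we show that forecasts which only mix the advice need a number of messages polynomial in $T$. The main difficulty is that an arbitrary sequence can be correlated across agents at any time scale, so beliefs can become stale while every agent's own data look harmless.

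Several of our tools come from elsewhere. Earning negative regret in randomly chosen periods appears in [3] and [9], and combining experts along a binary tree appears in [3]. We also use randomized telescoping sums as in Rhee and Glynn [10], and the threshold counter of Cormode, Muthukrishnan and Yi [11].

Section II gives the model. Section III describes informativeness, the switching rule and the regret guarantee. Section IV gives the lower bounds, and Section V concludes. Proofs are in the appendix.

## II. Problem Formulation

*Notation.* We write $|\cdot|$ for the Euclidean norm and $a_+=\max\{a,0\}$. For a measure $r$ and a function $f$ on a finite set, $r(f)=\sum_y r(y)f(y)$. A hat denotes evaluation at the realized outcome, so $\hat f_t=f_t(y_t)$. Constants in $O(\cdot)$ are absolute.

### A. The Model

There are $k$ agents, a coordinator, $m\ge2$ experts, a finite outcome set $\mathcal Y$, and a known horizon $T\ge2$. In round $t$ one agent is active. She sees each expert's advice $p_{t,\theta}$, a strictly positive distribution on $\mathcal Y$. She announces a distribution $q_t$ and then sees the outcome $y_t$. Nobody else sees the advice or the outcome. The regret is

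$$\mathrm{Reg}=\max_{\theta}\sum_{t=1}^T\ln\frac{p_{t,\theta}(y_t)}{q_t(y_t)} .$$

As in the site prediction model of [3], we assume the following.

- **A1.** The sequence of active agents, advice and outcomes is arbitrary, but is fixed before the protocol draws its random bits.
- **A2.** A message travels between the coordinator and one agent, and arrives immediately. A broadcast costs $k$ messages.

Communication proceeds in steps. In each step one party sends a message or stays silent, as a function of what she has seen. Our protocol puts $O(1)$ real numbers in each message and does not need the agents to know $t$. Our lower bounds allow messages of any length, knowledge of $t$, and shared randomness.

### B. Belief Updates

A central observer would hold the belief $\mu_t(\theta)\propto\prod_{t'<t}p_{t',\theta}(y_{t'})$ and forecast $\sum_\theta\mu_t(\theta)p_{t,\theta}$. Her regret is at most $\ln m$, and this constant cannot be improved in general [2]. The agents can imitate her with $O(T)$ messages of $m$ numbers each. If each agent applies Bayes' rule to her own rounds, the regret is at most $k\ln m$.

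**Definition 1.** A protocol is *Bayesian* if every $q_t$ is a convex combination of the advice of round $t$.

This covers every protocol that forecasts from a belief over the experts, however that belief is formed.

## III. Main Results

We first treat two experts $p^0_t,p^1_t$ with a positive prior $(\pi_0,\pi_1)$. Fix $\varepsilon\in(0,1]$ and put

$$\delta=\frac{\varepsilon}{12T},\qquad B=\ln\frac1\delta,\qquad \beta=400B^2 .$$

Replace each $p^\theta_t$ by $(1-\delta)p^\theta_t+\delta p^{1-\theta}_t$, keeping the same name. This adds at most $2\delta T$ to either expert's loss. The log-likelihood ratio $x_t=\ln(p^1_t/p^0_t)$ then satisfies $|x_t|\le B$.

### A. Measuring Informativeness

Define

$$u_t(y)=\min\{1,|x_t(y)|\},\qquad d_t^2=\sum_y\Big(\sqrt{p^0_t(y)}-\sqrt{p^1_t(y)}\Big)^2,\qquad h_t(y)=\frac{u_t(y)^2+d_t^2}{6}.$$

The *informativeness* of round $t$ is $\hat h_t\le1/2$. It reflects how far the outcome can move a belief, and how far it was expected to. For $\lambda\in[0,1]$, define the distribution

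$$p_t^\lambda\ \propto\ \sqrt{\big((1-\lambda)p^0_t+\lambda p^1_t\big)\,(p^0_t)^{1-\lambda}(p^1_t)^\lambda}.$$

The next lemma shows that such a compromise earns a bonus in every informative round.

**Lemma 1.** *For all $t,y,\lambda$, and every mixture $r$ of distributions from the family $(p^\lambda_t)_\lambda$:*

1. $\ln p^\lambda_t(y)\ge\ln p^0_t(y)+\lambda x_t(y)+\lambda(1-\lambda)h_t(y)$.
2. $r(u_t^2)\le14d_t^2$ *and* $|r(x_t)|\le28B^2d_t^2$.
3. *The numbers $\ln p_t^0(y)$, $\ln p_t^{1/2}(y)$, $\ln p_t^1(y)$ lie in an interval of length $|x_t(y)|+Bd_t^2$.*

**Example 1 (Stale beliefs with binary outcomes).** Let $\mathcal Y=\{-1,1\}$, and let the advice be $(1\pm\alpha y)/2$ for a small $\alpha$. Split time into groups of $k$ rounds, one per agent, and use a single fair coin for all outcomes in a group. Each agent sees independent fair coins. After $1/\alpha^2$ rounds the total informativeness is of order one, but the log-likelihood ratio is typically of order $\sqrt k$. Informativeness alone therefore does not bound how stale a belief is. ∎

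### B. The Switching Rule

Let $L=\lceil\log_2 2T\rceil$ and $\Lambda\ge c_0L$, where $c_0\ge4$ is a large absolute constant. For $0\le j\le L$ put

$$\sigma=\Lambda^{-33},\quad \sigma_j=2^{-j}\sigma,\quad K=\Lambda^{21},\quad \rho_j=\Lambda^9\sqrt{\sigma_j},$$

$$\varphi_j(a)=\Lambda^{-5}|a|^2+\Lambda(|a|-\rho_j)_+^2 .$$

Time is divided into *epochs*, and we describe one of them. Each round has four inputs, which Section III-C will specify:

- a positive base forecast $r_t$;
- an increment $z_t(y)$, with values in $\mathbb R$ or $\mathbb R^2$;
- a target $F_t(y,S)$;
- a weight $w_t$.

The active agent knows the first three before forecasting, and knows $w_t$ afterwards. Let $S_t$ be the sum of $\hat z_{t'}$ over the earlier rounds of the epoch. The aim is to improve on the base forecast by $F_t(y_t,S_t)$ without knowing $S_t$. The inputs must not depend on the epoch's randomness, and must satisfy:

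- **C1.** $|\hat z_t|^2+r_t(|z_t|^2)+|r_t(z_t)|\le w_t$.
- **C2.** $F_t(y,0)=0$ and $|F_t(y,S)-F_t(y,S')|\le|z_t(y)|\,|S-S'|$.
- **C3.** $r_t(F_t(\cdot,S))\le0$ for all $S$.

A *clock* starts at zero. After round $t$ it advances by $w_t$, rounded up to a positive multiple of $\sigma_L$. The epoch ends when the clock reaches or passes $\sigma$, or at the horizon.

A *block* of level $j$ is a half-open dyadic subinterval of $[0,\sigma)$ of length $\sigma_j$. Round $t$ belongs to the level-$j$ block $I_j(t)$ that contains the clock reading at the start of the round. Let $S_{t,j}=S_{t'}$, where $t'$ is the first round of $I_j(t)$. Thus $S_{t,0}=0$ and $S_{t,L}=S_t$. For $0\le i\le L$, define

$$b_{t,i}(y)=F_t(y,S_{t,i})+\sum_{j<i}\big\langle\nabla\varphi_j(S_{t,i}-S_{t,j}),\,z_t(y)\big\rangle\,\mathbf 1\{|z_t(y)|^2\le\sigma_j\}.$$

**Switching Rule.** *The coordinator announces a uniform point $U\in[0,\sigma)$. The endpoints of the blocks containing $U$ are checkpoints. Whenever the clock reaches or passes a checkpoint, she pools the increments and broadcasts their sum with the clock reading. The active agent computes*

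$$g_t(y)=\sum_{i=1}^L2^i\,\mathbf 1\{U\in I_i(t)\}\,\mathbf 1\{|z_t(y)|^2\le K\sigma_i\}\,\big(b_{t,i}(y)-b_{t,i-1}(y)\big),$$

*clips it to $[-1,1]$ to obtain $f_t$, and forecasts $q_t\propto r_te^{f_t}$.*

The agent can compute $g_t$. The checkpoints passed so far tell her whether $U\in I_i(t)$. If so, the left endpoints of $I_0(t),\dots,I_i(t)$ were checkpoints, so she knows $S_{t,0},\dots,S_{t,i}$.

Away from $U$ she uses the base forecast. Near $U$ she switches to a non-Bayesian forecast that exaggerates the latest pooled evidence. The factor $2^i$ makes up, in expectation, for the blocks in which nothing was pooled. The quadratic part of $\varphi_j$ bets that a movement will continue, and its winnings pay for the variance of the exaggeration. The other part covers outcomes whose increments are too large to exaggerate.

**Lemma 2 (One epoch).** *Assume C1–C3. Let $t^*$ be the last round of the epoch and $W=\sigma+\sum_tw_t$. The rule uses $O(kL^2)$ messages, and*

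$$\mathbb E\sum_t\ln\frac{q_t(y_t)}{r_t(y_t)}\ \ge\ \sum_tF_t(y_t,S_t)+2\big(|S_{t^*}|-\tfrac12\big)_+^2-O(W/\Lambda).$$

### C. Matching the Central Observer

Take $\Lambda=c_1B^7/\varepsilon$ for a large absolute constant $c_1$. For a set of rounds, write

$$X=\sum_t\hat x_t,\qquad H=\sum_t\hat h_t,\qquad G(\lambda)=\lambda X+\lambda(1-\lambda)H .$$

Epochs are grouped into *stages* $s=0,1,\dots$, with learning rates $\eta_0=1$ and $\eta_s=2^{-s}/(8\beta^2)$ for $s\ge1$. Stage $s$ ends with the first epoch after which its total informativeness is at least $8B/\eta_{s+1}$.

The coordinator keeps a belief $\omega$ on $\lambda\in\{0,\frac12,1\}$. Stage $0$ starts from $((1-\delta)\pi_0,\ \delta,\ (1-\delta)\pi_1)$. Every later stage starts with mass $1-2\delta$ on the expert with the larger Bayesian posterior given all past rounds, and mass $\delta$ on each other value. After each epoch she pools its $X$ and $H$, updates $\omega(\lambda)\propto\omega(\lambda)e^{\eta G(\lambda)}$, and broadcasts the belief for the next epoch. Here $\eta$ is the current learning rate.

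The weights are $w_t=\eta\beta\hat h_t$. The other inputs depend on the stage.

*Stage $0$.* Put $z_t=(x_t,\,2Bh_t)$. For $S=(S^1,S^2)$, let

$$\omega^S(\lambda)\propto\omega(\lambda)e^{\lambda S^1+\lambda(1-\lambda)S^2/(2B)},\qquad r_t^S=\sum_\lambda\omega^S(\lambda)p_t^\lambda .$$

Use $r_t=r^0_t$ and $F_t(y,S)=\ln(r^S_t(y)/r_t(y))$.

*Stage $s\ge1$.* Let $\mu$ and $v$ be the mean and variance of $\lambda$ under $\omega$. Use

$$r_t=p_t^\mu,\qquad z_t=\sqrt\eta\,\big(x_t-r_t(x_t)\big),\qquad F_t(y,S)=4vS\,z_t(y).$$

The epochs, stages and beliefs are functions of the sequence alone. They do not depend on the points $U$.

**Lemma 3.** *These inputs satisfy C1–C3. In an epoch that starts with belief $\omega$,*

$$\mathbb E\sum_t\ln\frac{q_t(y_t)}{p^0_t(y_t)}\ \ge\ \frac1\eta\ln\sum_\lambda\omega(\lambda)e^{\eta G(\lambda)}-O(W/\Lambda).$$

**Proposition 1 (Two experts).** *The expected loss of the protocol exceeds that of the original expert $\theta\in\{0,1\}$ by at most $\ln(1/\pi_\theta)+\varepsilon$. It always sends $O(kB^9\Lambda^{33})$ messages.*

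Combining copies of this protocol along a binary tree gives the main result.

**Theorem 1 (Forecasting in switching regimes).** *Assume A1 and A2. There is an absolute constant $c$ such that, for every $\varepsilon\in(0,1]$, some protocol satisfies*

$$\mathbb E\,\mathrm{Reg}\le\ln m+\varepsilon$$

*on every sequence, and always sends at most $c\,mk\,(\ln(mT)/\varepsilon)^{c}$ messages.*

Neither bound depends on the number of outcomes or on the smallest probability in the advice.

## IV. Hard Examples

The first lower bound shows that the numbers of experts and agents must multiply.

**Theorem 2.** *Let $T\ge k$ and $0<R\le k/32$. If a protocol has expected regret at most $R$ on every sequence with binary outcomes, then on some sequence its expected number of messages is at least*

$$\min\{\lfloor m/2\rfloor,\lfloor T/k\rfloor\}\cdot\frac{k}{256R}.$$

Suppose $T\ge k\ge32(\ln m+1)$. Theorems 1 and 2, together with full communication, show that regret $\ln m+1$ costs $\min\{mk,T\}$ messages, up to factors polylogarithmic in $mT$.

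The second lower bound makes Example 1 precise.

**Theorem 3.** *Let $m=2$ and $T\ge k$. If a Bayesian protocol has expected regret at most $k/16$ on every sequence with binary outcomes, then on some sequence its expected number of messages is at least $\sqrt{kT}/16$.*

Hence no choice of trigger or belief update gives Theorem 1 while the forecasts remain mixtures of the advice.

## V. Concluding Remarks

Distributed agents can match the worst-case regret of Bayes' rule, up to any additive constant, with communication polylogarithmic in the horizon. The required number of messages is proportional to $mk$ up to polylogarithmic factors, and attaining it requires non-Bayesian forecasts.

The result has limits. The exponent in Theorem 1 is in the hundreds, so the theorem determines the scaling and does not give a practical protocol. The guarantee holds in expectation, for sequences fixed in advance. We have not determined the trade-off when the allowed regret is a power of $k$, and we do not address the linear losses studied in [3]. A natural next question is whether the dimension of a parametric family can replace $m$.

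## Appendix: Proofs

**Proof of Lemma 1.** Drop $t$. Let $p^{\rm ar}=(1-\lambda)p^0+\lambda p^1$, $p^{\rm ge}=(p^0)^{1-\lambda}(p^1)^\lambda$, and $N_\lambda=\sum_y\sqrt{p^{\rm ar}p^{\rm ge}}$.

1\. As a function of $x$, the quantity $\ln(p^{\rm ar}/p^{\rm ge})=\ln(1-\lambda+\lambda e^x)-\lambda x$ vanishes at zero together with its derivative. Its second derivative is at least $\lambda(1-\lambda)e^{-|x|}$. Hence it is at least $\lambda(1-\lambda)u^2/3$.

The difference $p^{\rm ar}-p^{\rm ge}$ is concave in $\lambda$, vanishes at $0$ and $1$, and equals $(\sqrt{p^0}-\sqrt{p^1})^2/2$ at $1/2$. So $\sum_yp^{\rm ge}\le1-\lambda(1-\lambda)d^2$, and Cauchy–Schwarz gives $\ln N_\lambda\le-\lambda(1-\lambda)d^2/2$. Substitute both bounds in

$$\ln p^\lambda=\ln p^0+\lambda x+\tfrac12\ln(p^{\rm ar}/p^{\rm ge})-\ln N_\lambda .$$

2\. It suffices to take $r=p^\lambda$. Both claims are immediate if $d^2\ge1/4$. Otherwise $N_\lambda\ge\sum_y\min\{p^0,p^1\}\ge1-d\ge1/2$. With $\bar p=\max\{p^0,p^1\}$,

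$$(\sqrt{p^0}-\sqrt{p^1})^2=\bar p\,(1-e^{-|x|/2})^2\ge\bar p\,u^2/7 .$$

Since $r\le2\bar p$, the first claim follows.

Next, $N_\lambda r$ lies pointwise between $p^0$ and $p^1$, and $p^0(x)\le0\le p^1(x)$. Thus both $|N_\lambda r(x)-p^0(x)|$ and $|p^0(x)|$ are at most

$$\sum_y|p^1-p^0|\,|x|\le\sum_y\bar p\,x^2\le7B^2d^2 .$$

This gives the second claim.

3\. The function $N_{1/2}\,p^{1/2}$ lies between $p^0$ and $p^1$. Also $1\ge N_{1/2}\ge\max\{1-d^2/2,\ e^{-B}\}$. Using the first bound when $d^2\le1$ and the second otherwise gives $|\ln N_{1/2}|\le Bd^2$. ∎

**Proof of Lemma 2.**

*Messages.* There are at most $L+1$ positive checkpoints. Each is detected by the method of [11]. Measure the clock in units of $\sigma_L$, and suppose everyone knows that $D$ units remain. Put $a=\max\{1,\lfloor D/(2k)\rfloor\}$. An agent reports her unreported units whenever they number at least $a$. Once the reports total at least $D/2$, the coordinator polls everyone and broadcasts the new $D$.

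Until that happens, the clock has advanced by less than $D/2+k(a-1)\le D$. So the checkpoint is detected in the round in which it is reached. Each repetition costs $O(k)$ messages and at least halves $D$. The total is $O(kL^2)$.

*Notation for the gain.* Put $\nu_t=\delta_{y_t}+r_t$, where $\delta_{y_t}$ is a point mass. It has total mass $2$, and $\nu_t(|z_t|^2)\le w_t$.

Sums over blocks run over those of level below $L$ that contain a round. For such a block $I$ of level $j$, write $\sigma_I=\sigma_j$ and $\rho_I=\rho_j$. Call every round of $I$ except the last an *inner* round. The inner rounds have total weight less than $\sigma_I$. Define

$$A_{t,j}=S_t-S_{t,j},\qquad M_I=\max_{t\in I}|A_{t,j}|,$$

and let $A_I$ be the value of $A_{t,j}$ at the last round of $I$. Put

$$Q=\sum_I|A_I|^2,\qquad J=\sum_I(|A_I|-\rho_I)_+^2,\qquad M=\sum_IM_I^2 .$$

Call a quantity *small* if it is $O(W/\Lambda+M/\Lambda^7)$, with a constant that does not depend on $c_0$. We use $L\le\Lambda$ throughout.

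The gradient of $(|a|-\rho)_+^2$ is $2$-Lipschitz and vanishes for $|a|\le\rho$. So on the ball of radius $M_I$, the gradient $\nabla\varphi_j$ is Lipschitz with constant

$$\kappa_I=2\Lambda^{-5}+2\Lambda\,\mathbf 1\{M_I>\rho_I\}.$$

We have $\sum_I\sigma_I\le L\sigma$, and $M_I>\rho_I$ implies $\sigma_I\le M_I^2/\Lambda^{18}$. It follows that

$$\sum_I\kappa_I\sigma_I\quad\text{and}\quad\Lambda^8\sum_I\kappa_I^2\sigma_I\quad\text{are small.}\tag{1}$$

Since $e^f\le1+f+f^2$ for $|f|\le1$, and $|f_t-g_t|\le g_t^2$, we have

$$\ln\frac{q_t(y_t)}{r_t(y_t)}\ge g_t(y_t)-r_t(g_t)-2\nu_t(g_t^2).$$

Let $i_t(y)$ be the largest $i\in\{1,\dots,L\}$ with $|z_t(y)|^2\le K\sigma_i$, or $0$ if there is none. Because $\mathbb P(U\in I_i(t))=2^{-i}$ and $b_{t,0}=0$, telescoping gives $\mathbb Eg_t(y)=b_{t,i_t(y)}(y)$. The expected gain is therefore at least

$$\sum_t\big(\hat b_{t,L}-r_t(b_{t,L})\big)-\sum_t\nu_t\big(|b_{t,L}-\mathbb Eg_t|\big)-2\sum_t\nu_t(\mathbb Eg_t^2).\tag{2}$$

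We bound these three sums in turn.

*Step 1: the ideal gain.* By C3, the terms involving $F_t$ contribute at least $\sum_tF_t(y_t,S_t)$.

Fix a block $I$ of level $j$, and let $z_t'=z_t\mathbf 1\{|z_t|^2\le\sigma_I\}$. Its contribution is

$$\sum_{t\in I}\langle\nabla\varphi_j(A_{t,j}),\ \hat z'_t-r_t(z'_t)\rangle .$$

In an inner round, $\hat z'_t=\hat z_t=A_{t+1,j}-A_{t,j}$. By smoothness, the terms $\langle\nabla\varphi_j(A_{t,j}),\hat z_t\rangle$ of the inner rounds sum to at least $\varphi_j(A_I)-\kappa_I\sigma_I$.

By C1 and $\sigma_I\le1$,

$$|r_t(z_t')|\le|r_t(z_t)|+r_t(|z_t|^2)/\sqrt{\sigma_I}\le w_t/\sqrt{\sigma_I}.$$

These bounds sum to at most $\sqrt{\sigma_I}$ over the inner rounds. In the last round, $|\hat z_t'-r_t(z'_t)|\le2\sqrt{\sigma_I}$. Finally, $|\nabla\varphi_j(A_{t,j})|\le\kappa_IM_I$. The block thus contributes at least

$$\varphi_j(A_I)-\kappa_I\sigma_I-3\kappa_IM_I\sqrt{\sigma_I}.$$

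Now use $\kappa_IM_I\sqrt{\sigma_I}\le\Lambda^{-8}M_I^2+\Lambda^8\kappa_I^2\sigma_I$ and (1). Up to a small quantity, the first sum in (2) is at least

$$\sum_tF_t(y_t,S_t)+\Lambda^{-5}Q+\Lambda J .$$

*Step 2: the bias.* Only pairs $(t,y)$ with $i=i_t(y)<L$ contribute. Assign such a pair to the block $I=I_i(t)$. It satisfies $|z_t(y)|^2>K\sigma_I/2$. So the pairs assigned to $I$ have total $\nu$-mass at most $2/K$ in inner rounds, and at most $2$ in the last round.

For this pair, the terms of $b_{t,L}(y)$ with $j\ge i$ vanish. For $j<i$, both $A_{t,j}$ and $S_{t,i}-S_{t,j}$ lie in the ball of radius $M_{I_j(t)}$, and they differ by $A_{t,i}$. Writing $z=z_t(y)$, we obtain

$$|b_{t,L}(y)-b_{t,i}(y)|\le|A_{t,i}|\,|z|+\sum_{j<L}\kappa_{I_j(t)}M_I\,|z|\,\mathbf 1\{|z|^2\le\sigma_j\}.\tag{3}$$

In an inner round of $I$, the first term is at most $|z|^2/\Lambda+\Lambda M_I^2$. In the last round it is at most

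$$\rho_I|z|+\frac{|z|^2}{\Lambda}+\frac\Lambda4(|A_I|-\rho_I)_+^2 .$$

Here $\rho_I|z|\le|z|^2/\Lambda$, because $|z|^2>K\sigma_I/2\ge\Lambda^2\rho_I^2$. The first term of (3) therefore totals at most $2W/\Lambda+2\Lambda M/K+\Lambda J/2$.

Each summand in the second term of (3) is at most

$$\Lambda^{-8}M_I^2+\Lambda^8\kappa_{I_j(t)}^2|z|^2\,\mathbf 1\{|z|^2\le\sigma_j\}.$$

The first parts total at most $3L\Lambda^{-8}M$. For any block $I'$, we have $\sum_{t\in I'}\nu_t(|z_t|^2\mathbf 1\{|z_t|^2\le\sigma_{I'}\})\le3\sigma_{I'}$. So the second parts have a small total by (1).

The second sum in (2) is thus at most $\Lambda J/2$ plus a small quantity.

*Step 3: the variance.* Let $D_{t,i}=S_{t,i}-S_{t,i-1}$. It is zero if $I_i(t)$ is the left half of its parent. Otherwise it is the sum of the increments in that left half, and $|D_{t,i}|\le M_{I_{i-1}(t)}$.

By C2 and smoothness, $|b_{t,i}-b_{t,i-1}|\le5L\Lambda|D_{t,i}||z_t|$. Cauchy–Schwarz gives

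$$\mathbb Eg_t^2\le25L^3\Lambda^2\sum_{i=1}^L2^i|D_{t,i}|^2\,|z_t|^2\,\mathbf 1\{|z_t|^2\le K\sigma_i\}.$$

Over the rounds of a level-$i$ block, the terms $\nu_t(|z_t|^2\mathbf 1\{|z_t|^2\le K\sigma_i\})$ sum to at most $3K\sigma_i$. Since $2^i\sigma_i=\sigma$,

$$\sum_t\nu_t(\mathbb Eg_t^2)\le75L^3\Lambda^2K\sigma M\le75M/\Lambda^7,$$

which is small.

*Step 4: paying for the errors.* We have $A_{t,j}=\sum_{i>j}D_{t,i}$, so $|A_{t,j}|^2\le L\sum_{i>j}|D_{t,i}|^2$. Each nonzero $D_{t,i}$ is the full sum of increments in a strict sub-block $I'$ of $I_j(t)$. Its squared norm is at most $2|A_{I'}|^2+2w_{t'}$, where $t'$ is the last round of $I'$ and $A_{I'}=0$ at level $L$.

A block has at most $L$ strict ancestors, and a round is last in at most one block of each level. Hence $M\le2L^2(Q+LW)$. Since $\Lambda\ge c_0L$,

$$\Lambda^{-5}Q\ \ge\ \frac{c_0^2}{2}\cdot\frac{M}{\Lambda^7}-\frac W\Lambda .$$

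For large $c_0$, this absorbs all the terms $O(M/\Lambda^7)$. So (2) is at least

$$\sum_tF_t(y_t,S_t)+\Lambda J/2-O(W/\Lambda).$$

Keep only the level-$0$ term of $J$, and use $\rho_0\le1/2$ and $\Lambda\ge4$. ∎

**Proof of Lemma 3.** Since $d_t^2\le6\hat h_t$, Lemma 1(2) gives

$$r_t(h_t)\le15\hat h_t,\qquad r_t(x_t^2)\le84B^2\hat h_t,\qquad|r_t(x_t)|\le168B^2\hat h_t .$$

Also $x_t^2\le6B^2h_t$ pointwise.

*Stage $0$.* Here $|z_t|^2\le8B^2h_t$. The left side of C1 is at most $(8+120+168+30)B^2\hat h_t\le w_t$. Condition C3 is the nonnegativity of relative entropy.

For C2, let $\omega'\propto\omega^S(\lambda)p^\lambda_t(y)$ be the Bayes update of $\omega^S$. The gradient $\nabla_SF_t(y,S)$ is the difference between the means of $(\lambda,\lambda(1-\lambda)/(2B))$ under $\omega'$ and $\omega^S$. These three points have diameter $1$. Tilting a distribution by a function of range $a$ moves it by at most $a/4$ in total variation. By Lemma 1(3),

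$$|\nabla_SF_t(y,S)|\le\|\omega'-\omega^S\|_{TV}\le\frac{|x_t(y)|+6Bh_t(y)}4\le|z_t(y)| .$$

The middle quantity is the informativeness measure of [7].

By Lemma 1(1),

$$\ln\frac{r_t(y_t)}{p_t^0(y_t)}+F_t(y_t,S_t)\ge\ln\sum_\lambda\omega^{S_t}(\lambda)e^{\lambda\hat x_t+\lambda(1-\lambda)\hat h_t}.$$

The right sides telescope to $\ln\omega(e^G)$, and Lemma 2 completes this case.

*Stage $s\ge1$.* Now $r_t(z_t)=0$ and $4v\le1$, which give C2 and C3. The left side of C1 is at most $\eta(2\hat x_t^2+3r_t(x_t^2))\le w_t$.

We have $\eta\le1/(16\beta^2)$, and $\sigma\le1/(32\beta)$ for large $c_1$. So the total weight of the epoch satisfies

$$\eta\beta H\le\sigma+\eta\beta/2\le1/(16\beta).\tag{4}$$

Put $Z=\sum_t\hat z_t$. By Lemma 1(1), the base forecast gains at least $G(\mu)=\omega(G)+vH$ over $p^0$. Moreover,

$$\sum_tF_t(y_t,S_t)=2v\Big(Z^2-\sum_t\hat z_t^2\Big)\ge2vZ^2-vH/2 .$$

Since $|\hat z_{t^*}|\le1/2$, Lemma 2 reduces the claim to

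$$\Delta:=\frac1\eta\ln\omega\big(e^{\eta(G-\omega(G))}\big)\le2vZ^2+vH/2+2(|Z|-1)_+^2 .$$

On $[0,1]$, the function $G$ is Lipschitz with constant $|X|+H\le\ell:=|Z|/\sqrt\eta+2\beta H$. Its variance under $\omega$ is at most $\ell^2v$, and its range is at most $\ell$.

If $\sqrt\eta\,|Z|\le1/2$, then $\eta\ell\le1$ by (4). The inequality $e^a\le1+a+a^2$ gives

$$\Delta\le\eta\ell^2v\le2vZ^2+8v\eta\beta^2H^2\le2vZ^2+vH/2 .$$

Otherwise $|Z|\ge2$, and $\ell\le2|Z|/\sqrt\eta$ by (4). Hoeffding's lemma gives $\Delta\le\eta\ell^2/8\le Z^2/2\le2(|Z|-1)^2$. ∎

**Proof of Proposition 1.**

*Counting.* Stage $s\ge1$ is reached only if $8B/\eta_s\le T/2$. So there are $O(B)$ stages, and $\sum_s1/\eta_s\le T$ over those reached.

Stage $s$ has total weight at most $8\beta B\eta_s/\eta_{s+1}+\sigma+\beta$. This is $O(B^7)$ for $s=0$ and $O(B^3)$ otherwise, so all weights sum to $O(B^7)$.

Rounding adds at most $T\sigma_L\le\sigma/2$ to the clock of an epoch. Every epoch except the last therefore has weight at least $\sigma/2$. There are $O(B^7/\sigma)$ epochs, which gives the message bound. The quantities $W$ sum to $O(B^7)$, so the errors in Lemma 3 total at most $\varepsilon/2$ when $c_1$ is large.

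*Regret.* Let $X_s,H_s,G_s$ be the totals of stage $s$, and let $\omega_s$ be its initial belief. Within the stage, the main terms of Lemma 3 telescope to $V_s=\eta_s^{-1}\ln\omega_s(e^{\eta_sG_s})$. For each $\lambda\in\{0,\frac12,1\}$,

$$V_s\ge G_s(\lambda)+\eta_s^{-1}\ln\omega_s(\lambda).\tag{5}$$

Define the credit against expert $\theta\in\{0,1\}$ by

$$e_s(\theta)=\ln\frac1{\pi_\theta}+\sum_{j\le s}\Big(V_j-\theta X_j+\frac{4\delta}{\eta_j}\Big).$$

The expert with the larger posterior has the smaller credit. We show by induction that both credits are nonnegative, and that the larger is at least $B/\eta_{s+1}$ if stage $s$ is completed.

For $s=0$, nonnegativity follows from (5) with $\lambda=\theta$. For $s\ge1$, (5) shows that the smaller credit does not fall, because $\ln(1-2\delta)\ge-4\delta$. The larger credit falls by at most $B/\eta_s$, which the induction hypothesis allows. If the stage is completed, (5) with $\lambda=1/2$ gives

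$$\frac{e_s(0)+e_s(1)}2\ge V_s-\frac{X_s}2\ge\frac{H_s}4-\frac B{\eta_s}\ge\frac B{\eta_{s+1}} .$$

This completes the induction. At the horizon, nonnegativity gives

$$\sum_sV_s\ge\theta\sum_sX_s-\ln(1/\pi_\theta)-4\delta T .$$

Adding the errors of Lemma 3 and the smoothing cost $2\delta T$, the excess loss is at most $\ln(1/\pi_\theta)+6\delta T+\varepsilon/2=\ln(1/\pi_\theta)+\varepsilon$. ∎

**Proof of Theorem 1.** Place the experts at the leaves of a binary tree of depth $\lceil\log_2m\rceil$. At each of the $m-1$ internal nodes, run an independent copy of Proposition 1 with accuracy $\varepsilon/\lceil\log_2m\rceil$. Its advice is the pair of forecasts of its children, which the active agent can compute. Its prior is proportional to the numbers of leaves below them. The agents announce the forecast of the root.

Conditional on the randomness of a node's descendants, its advice is a fixed sequence, so Proposition 1 applies. Along the path from the root to any leaf, the priors multiply to $1/m$ and the accuracies sum to at most $\varepsilon$. Summing the guarantees along this path gives the regret bound. Summing the message counts over all nodes gives the communication bound. ∎

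**Proof of Theorem 2.** Let $\mathcal Y=\{-1,1\}$, $\alpha^2=16R/k\le1/2$, and $N=\min\{\lfloor m/2\rfloor,\lfloor T/k\rfloor\}$. Form $N$ windows of $k$ rounds, with each agent active once per window. Each window has its own pair of experts, who advise $(1\pm\alpha y)/2$ inside it. All other advice is uniform. Under $\mathbb P_0$, all outcomes are independent fair signs.

It suffices to show that, under $\mathbb P_0$, every window contains at least $1/(16\alpha^2)=k/(256R)$ messages in expectation. Suppose some window does not.

Given the protocol's randomness and the earlier outcomes, simulate the communication in this window. Query an agent's outcome at the first step where her behavior depends on it. For at least one of its two values, she sends a message at that step. Under $\mathbb P_0$, each query thus produces a distinct message with conditional probability at least $1/2$. The expected number of queries is less than $1/(8\alpha^2)$.

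Let the *record* consist of the randomness, the earlier outcomes, and the queries with their answers. Each agent forecasts before seeing her outcome. So the mean $\lambda_t$ of every forecast in the window is a function of the record. By symmetry, assume that $\sum_t\mathbb P_0(\lambda_t\le0)\ge k/2$.

Let $\mathbb P_+$ make the outcomes in this window independent with mean $\alpha$, leaving the others fair. Each query contributes $-\frac12\ln(1-\alpha^2)\le\alpha^2$ to the relative entropy of the record under $\mathbb P_0$ with respect to $\mathbb P_+$. The total is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Hence $\sum_t\mathbb P_+(\lambda_t\le0)\ge k/4$.

Under $\mathbb P_+$, one expert advises the true distribution in every round. The expected excess loss over this expert is nonnegative in each round. By Pinsker's inequality again, it is at least $\alpha^2/2$ in a round of the window with $\lambda_t\le0$. The expected regret is therefore at least $k\alpha^2/8=2R$, a contradiction. ∎

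**Proof of Theorem 3.** Use Example 1 with $N=\lfloor T/k\rfloor$ groups and $\alpha=1/\sqrt{8N}$. Give uniform advice in the remaining rounds, and measure gains relative to the uniform forecast.

The sum of $N$ independent fair signs has expected absolute value at least $\sqrt{N/2}$, by Khintchine's inequality. Also $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$. The better expert therefore has expected gain at least

$$\alpha k\sqrt{N/2}-\alpha^2kN=k/8 .$$

A Bayesian forecast is $(1+\lambda_ty)/2$ with $|\lambda_t|\le\alpha$, and it gains at most $\lambda_ty_t$. Let $\lambda_t^0$ be the value that the active agent would use if she had received no message since the group began. Set it to $0$ if that is impossible. It is independent of the group's coin, so $\mathbb E\lambda_t^0y_t=0$.

We have $\lambda_t=\lambda^0_t$ unless she did receive such a message, and always $|\lambda_t-\lambda_t^0|\le2\alpha$. If $C$ is the expected number of messages, the expected gain of the protocol is at most $2\alpha C$. Thus $k/8-2\alpha C\le k/16$, which gives

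$$C\ge\frac{k\sqrt{2N}}{16}\ge\frac{\sqrt{kT}}{16}. \qquad ∎$$
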